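# Dimension-Free Tightness of Online Variational Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns the price of variational inference in state-space models. Online variational methods replace the log-likelihood by a lower bound built from Gaussian backward kernels, and existing guarantees are informative only if the gap between the two is small. We bound this gap. For a discretized diffusion with Lipschitz drift, additive noise and time step $\Delta$, the best online encoder loses $O(\Delta)$ per coordinate and per observation on typical data, whatever the dimension and the length of the record. The underlying inequality holds for every observation sequence and needs no mixing, log-concavity or unimodality. For models without a small time step, $K$ Gaussian layers per observation give a loss of $O(1/K)$. We deduce dimension-free guarantees for finite-memory encoders and for parameter learning. We also show that the rate in $\Delta$ is optimal, that recently proposed conjugate kernels leave a gap that does not vanish with $\Delta$, and that the online importance-weighted objective needs exponentially many samples.

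## 1 Introduction

In a *state-space model* (SSM), observations $(Y_k)$ are emitted by a hidden Markov chain $(X_t)$ in $\mathbb R^d$. Learning such a model from a stream requires its likelihood, which is intractable. Sequential Monte Carlo approximates the likelihood consistently, but typically at a cost exponential in $d$.

Online variational estimation was designed to avoid this cost. Campbell et al. (2021) approximate the smoothing distribution by a chain of Gaussian kernels running backward in time, for which the *evidence lower bound* (ELBO) can be updated recursively. Chagneux et al. (2026) amortize these kernels with a recurrent network. They interpret the resulting algorithm as a stochastic approximation scheme for the long-run average of the ELBO, the *contrast lower bound* (COLBO).

This approach rests on the premise that *the bound is close to the likelihood*. Otherwise even a perfect optimizer may learn the wrong model. The premise holds for linear Gaussian models. To our knowledge it has not been proved, uniformly in time and dimension, for any general nonlinear class.

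The difficulty is that the gap is a Kullback–Leibler divergence computed under the *variational* law. A small error per coordinate and per unit time makes this law almost singular with respect to the posterior as the dimension or the horizon grows. Accuracy at states that are typical for the posterior then says nothing about the states that the variational chain visits.

We overcome this by building a conditionally Gaussian process that follows an exact posterior trajectory without accumulating error. The process is not Markov, but dynamic programming yields an online Markov encoder whose ELBO is at least as large. Our contributions are as follows.

- For discretized diffusions, we bound the gap of isotropic Gaussian backward kernels by $C\Delta(dT+\mathcal E_T)$. Here $T$ is the horizon, $\mathcal E_T$ is a normalized negative log-likelihood, and $C$ depends only on two Lipschitz constants (Theorem 4.4).
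- For a broad class of SSMs with no small parameter, we obtain a gap of order $dT/K$ with $K$ Gaussian layers per observation (Theorem 4.5).
- We show that a memory of about $K^2$ observations suffices, without filter stability. We also bound the risk of the variational parameter estimator uniformly in the dimension (Corollaries 4.7 and 4.8).
- We prove a matching lower bound. We also show that neither the conjugate family of Chagneux et al. (2026) nor the online importance-weighted objective achieves such a guarantee (Section 5).

## 2 Related work

*Guarantees for variational inference in SSMs.* Variational estimators can be inconsistent when the gap is not negligible (Wang and Titterington, 2004; Frazier et al., 2023). For backward families, Chagneux et al. (2022) bound smoothing errors and Gassiat and Le Corff (2023) bound the excess risk. Both assume strong mixing and take the error of the kernels as an input; see Assumption H7 of the latter paper.

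*Importance-weighted objectives.* Mastrototaro et al. (2025) introduced a COLBO based on $M$ importance samples and proved that its gap is $O(1/M)$ under strong mixing. This is the closest tightness result that we know. Proposition 5.3 shows that it requires $M$ exponential in $d$.

*Continuous time.* Variational representations with unrestricted drifts are exact for diffusions (Föllmer, 1985; Boué and Dupuis, 1998; Mitter and Newton, 2003). Krylov (1999) gives finite-horizon rates for piecewise constant controls. These results suggest that the gap vanishes with $\Delta$ for fixed $d$ and $T$. The COLBO requires the opposite order of limits.

*Diffusion models and transport.* The martingale property of the score gives discretization bounds that are linear, or nearly linear, in $d$ (Benton et al., 2024; Conforti et al., 2025). We borrow that idea. Those bounds concern the divergence computed under the target, which does not control the ELBO. Our comparison lemma changes the direction, and its one-step calculation is related to those of Otto and Villani (2000) and Cordero-Erausquin (2002). The layers in Theorem 4.5 are those of discretized Föllmer samplers (Tzen and Raginsky, 2019; Zhang and Chen, 2022).

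## 3 Model and background

Consider an SSM on $\mathbb R^d$ with initial density $\chi$, transition density $m$ and emission density $g$. The hidden chain may make $K\geq1$ steps between observations, so that $y_k$ is emitted by $X_{kK}$. Given $y_{0:T}$ with $T\ge1$, set $\Delta=1/K$ and $n=KT$. Write $g_t(x)=g(x,y_{t/K})$ if $K$ divides $t$, and $g_t=1$ otherwise. The joint density is

$$p(x_{0:n},y_{0:T})=\chi(x_0)g_0(x_0)\prod_{t=1}^n m(x_{t-1},x_t)g_t(x_t).$$

Let $\pi_{0:n}$ be the smoothing distribution and $\pi_t$ the filter. Under $\pi_{0:n}$, the states form a Markov chain with backward kernels $b_{t-1|t}(x_t,x_{t-1})\propto\pi_{t-1}(x_{t-1})m(x_{t-1},x_t)$. A backward variational distribution has the same form,

$$q_{0:n}(x_{0:n})=q_n(x_n)\prod_{t=1}^n q_{t-1|t}(x_t,x_{t-1}).$$

Its ELBO $\mathcal L_T=\mathbb E_{q_{0:n}}[\log (p/q_{0:n})]$ has the *gap*

$$\log p(y_{0:T})-\mathcal L_T=\mathrm{KL}(q_{0:n}\,\|\,\pi_{0:n}).$$

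The asymptotic contrast and the COLBO are the limits of $T^{-1}\log p(Y_{0:T})$ and $T^{-1}\mathcal L_T$, when these exist.

**Choosing the variational kernels.** Let $a_t$ be a recursively updated summary of the observations received by step $t$. Chagneux et al. (2026) take $q_{t-1|t}(x_t,\cdot)$ to be Gaussian with natural parameter

$$\eta(a_{t-1})+\tilde\eta(x_t).\tag{1}$$

We call these kernels *conjugate*. We instead fix the covariance and let the mean depend jointly on both arguments:

$$q_{t-1|t}(x_t,\cdot)=\mathcal N\big(\mu(x_t,a_{t-1}),\,\Delta I_d\big).\tag{2}$$

Throughout, the maps defining an encoder are arbitrary measurable functions. Our upper bounds on the gap pass to any family containing (2). This includes families with learned covariances, and the family (1) once $\tilde\eta$ is also given $a_{t-1}$ as an input.

## 4 Tightness of the online variational objective

**The optimal recursion.** Let $e_\Delta$ be the differential entropy of $\mathcal N(0,\Delta I_d)$. Set $h_0=\log(\chi g_0)$ and

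$$h_t(x')=\log g_t(x')+e_\Delta+\sup_{\mu\in\mathbb R^d}\ \mathbb E_{X\sim\mathcal N(\mu,\Delta I_d)}\big[h_{t-1}(X)+\log m(X,x')\big].\tag{3}$$

This is the ELBO recursion of Campbell et al. (2021), optimized at every step. Define $q_t^\star\propto e^{h_t}$ and $\mathcal L_T^\star=\log\int e^{h_n}$.

**Proposition 4.1.** *Under Assumptions 4.2 and 4.3 below, $\mathcal L_T^\star$ is the supremum of the ELBO over all terminal densities and all kernels (2). For every $\epsilon>0$, a single sequence of kernels, completed by $q_n^\star$, is $\epsilon$-optimal at all horizons. Its $t$-th kernel uses only observations received before step $t$.*

*Proof.* See Appendix A. ∎

**Small time steps.** We first consider discretized diffusions.

**Assumption 4.2.** We have $X_0\sim\mathcal N(0,I_d)$ and $X_t=X_{t-1}+\Delta f(X_{t-1})+\sqrt\Delta\,\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussian vectors and $f$ is $L$-Lipschitz.

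**Assumption 4.3.** We have $g(x,y)=c(y)\exp(-r(x,y)^2/2)$, where $r(\cdot,y)$ is $\kappa$-Lipschitz for every $y$.

Assumption 4.3 covers Gaussian observations of any Lipschitz function of the state. It also holds when $g(\cdot,y)$ is positive and bounded with $-\nabla_x^2\log g\preceq\kappa^2I_d$. Indeed, $U=\log\sup_xg-\log g$ then satisfies $|\nabla U|^2\le2\kappa^2U$, so $r=\sqrt{2U}$ is $\kappa$-Lipschitz. This includes independent Student-$t$ errors, with $\kappa$ independent of $d$.

Define

$$\mathcal E_T=\sum_{k=0}^T\log c(y_k)-\log p(y_{0:T})\ \ge 0 .$$

**Theorem 4.4 (Dimension-free tightness).** *Assume 4.2 and 4.3, and let $K\ge\max(2L,\kappa^2)$. Then, for every $d$, every $T$ and every $y_{0:T}$,*

$$\log p(y_{0:T})-\mathcal L_T^\star+\mathrm{KL}(\pi_n\,\|\,q_n^\star)\ \le\ 1700\,\big((1+L)^2+\kappa^2\big)\,\Delta\,\big(dT+\mathcal E_T\big).\tag{4}$$

*Proof.* See Appendix B. ∎

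The drift may be chaotic or unstable, the posterior may have any number of modes, and the data need not come from the model. We have not optimized the numerical constant.

The divergence in (4) is computed under the true filter, so it penalizes missing modes. Thus the filter should be read from $h_n$. By contrast, the kernels (1) do not determine the Gaussian marginals with parameters $\eta(a_t)$, since a constant can be moved from $\tilde\eta$ to $\eta$.

**Arbitrary time steps.** Now let $(X_k,Y_k)_{0\le k\le T}$ be an SSM observed at every step. We insert auxiliary variables without changing its likelihood. Set $Z_{kK}=X_k$, and join consecutive states by independent Brownian bridges of unit duration, sampled at spacing $\Delta=1/K$. For $kK\le t<(k+1)K$, the encoder draws

$$Z_t\sim\mathcal N\big(\mu_t(Z_{t+1},X_{k+1},y_{0:k}),\,\Delta I_d\big).$$

Let $\mathcal L_T^{(K)}$ be the supremum of the ELBO of the enlarged model over these online encoders and over the terminal density.

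**Theorem 4.5.** *Suppose that $g(\cdot,y)$ is bounded for each $y$, and that*

$$\chi(x_0)g(x_0,y_0)=c_0e^{-r_0(x_0)^2/2},\qquad m(x_{k-1},x_k)g(x_k,y_k)=c_ke^{-r_k(x_{k-1},x_k)^2/2},$$

*with constants $c_k$ and $\kappa$-Lipschitz functions $r_k$. If the posterior has finite second moments and $K\ge\kappa^2$, then*

$$0\le\log p(y_{0:T})-\mathcal L_T^{(K)}\le\frac1K\Big(34\kappa^2\sum_{k=0}^T\mathbb E[r_k^2]+8\sum_{k=0}^{T-1}\mathbb E\big|X_k-\mathbb E[X_k\mid X_{k+1}]\big|^2\Big),$$

*where the expectations are under the posterior.*

*Proof.* See Appendix C. ∎

For data from the model, the expected bound is $O(dT/K)$ whenever $\mathbb E|X_k|^2$ and $\mathbb E[r_k^2]$ are $O(d)$. The hypotheses cover the linear, chaotic and residual-network models of Chagneux et al. (2026). The transition map need not be invertible.

**Finite memory and the COLBO.** We return to Theorem 4.4. The state of the recursion (3) is a function. The next result replaces it by a short vector.

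**Assumption 4.6.** The data are generated by the model of Assumptions 4.2 and 4.3, with $K\ge\max(2L,\kappa^2)$. For some $C_0$ and all $t$ and $k$, the quantities $|f(0)|^2$, $\mathbb E|X_t|^2$ and $\mathbb E[r(X_{kK},Y_k)^2]$ are at most $C_0d$.

In both corollaries below, $C$ depends only on $L$, $\kappa$ and $C_0$.

**Corollary 4.7.** *Assume 4.6.*

*(i) We have $\mathbb E[\log p(Y_{0:T})-\mathcal L_T^\star]\le CdT/K$.*

*(ii) There is an encoder (2), with Gaussian terminal densities, whose state consists of a bounded counter and at most $K^2+1$ observations, such that for all $T$*

$$\mathbb E[\log p(Y_{0:T})-\mathcal L_T]\le C\,(dT/K+dK).$$

*In particular, its long-run expected gap per observation is at most $Cd/K$.*

*(iii) Suppose also that the coordinates are indexed by a box of $\mathbb Z^\nu$, and that $f_i$ depends only on site $i$ and its nearest neighbors. Suppose that $r(x,y)^2=\sum_ir_i(x_i,y_i)^2$, and that $f_i(0)^2$ and $\mathbb E X_{t,i}^2$ are at most $C_0$. Then (ii) holds, with $C$ depending also on $\nu$, for an encoder in which each output coordinate uses only the states and observations in a cube of side $K^2$.*

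*Proof.* See Appendix C. ∎

In (iii), each output has a number of inputs that is independent of $d$ and $T$. The coupling between sites may be strong. The local particle filters of Rebeschini and van Handel (2015) require weak coupling, but they control local marginals, which we do not.

**Parameter learning.** Let $\hat\theta$ maximize $\mathcal L_T^\star(\theta)$ over a family of models satisfying Assumptions 4.2 and 4.3. For any data and any $\theta$,

$$\log p_{\hat\theta}(y_{0:T})\ge\mathcal L_T^\star(\hat\theta)\ge\mathcal L_T^\star(\theta).\tag{5}$$

By (4), $\hat\theta$ is therefore an approximate maximum likelihood estimator, even under misspecification. In the well-specified case this gives a risk bound without any ergodicity assumption. Let $D_T(\theta)=-2\log\int\sqrt{p_\theta\, p_{\theta^*}}$, where the integral is over $y_{0:T}$.

**Corollary 4.8.** *Let the parameter set $\Theta$ be finite, and let Assumption 4.6 hold at $\theta^*\in\Theta$. Then*

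$$\frac{\mathbb E\,D_T(\hat\theta)}{dT}\le\frac{2\log|\Theta|}{dT}+\frac CK .$$

*Proof.* See Appendix C. ∎

For a network stored in finite precision, $\log|\Theta|$ is proportional to its number of bits.

## 5 Lower bounds

The rate in Theorem 4.4 cannot be improved uniformly in the dimension, even by learning full covariance matrices.

**Proposition 5.1.** *There are universal constants $c,C>0$ with the following property. For all $2\le K\le d$ and $T\ge1$, there are a model satisfying Assumptions 4.2 and 4.3 with $L=0$ and $\kappa=1$, and data with $\mathcal E_T\le CdT$, for which every backward variational distribution with Gaussian kernels has gap at least $c\,\Delta\,dT$.*

The joint dependence in (2) is also essential. Consider the scalar model

$$X_0\sim\mathcal N(0,1),\qquad X_t=\sqrt{1-\Delta}\,X_{t-1}+\sqrt\Delta\,\varepsilon_t,\qquad g(x,y)=\tfrac12+\tfrac y4\sin x,\quad y=\pm1 .\tag{6}$$

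For large $K$ it satisfies Assumption 4.6, with constants independent of $K$. The kernels (2) therefore achieve an expected gap of $O(\Delta T)$.

**Proposition 5.2.** *There are $c>0$ and $K_0$ such that, for all $K\ge K_0$ and $T\geq1$, every encoder with conjugate kernels (1) satisfies $\mathbb E[\log p(Y_{0:T})-\mathcal L_T]\ge cT$ on data from (6).*

This holds whatever the size of the networks and of the recurrent state.

Finally, consider the objective of Mastrototaro et al. (2025) for a model observed at every step. It replaces $\log p(y_{k+1}\mid y_{0:k})$ by

$$V_k^M=\mathbb E\log\frac1M\sum_{i=1}^M\frac{m(\xi^i,\bar\xi^i)\,g(\bar\xi^i,y_{k+1})}{\varrho(\xi^i,\bar\xi^i)} .$$

Here the pairs are independent, $\xi^i\sim\pi_k$, and $\bar\xi^i$ is drawn from a proposal $\varrho(\xi^i,\cdot)$ that may depend on the data.

**Proposition 5.3.** *Let the model consist of $d$ independent copies of a scalar SSM, and let it generate the data. For every proposal,*

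$$\mathbb E\big[\log p(Y_{k+1}\mid Y_{0:k})-V_k^M\big]\ge c_kd-\log M,\qquad c_k=-2\,\mathbb E\log\int\sqrt{\pi_k\,\pi_{k|k+1}},$$

*where $c_k$ is computed in the scalar model and $\pi_{k|k+1}$ is the law of $X_k$ given $Y_{0:k+1}$.*

In a stationary linear Gaussian model with nonzero coefficients, the two densities have different limiting variances, so $\liminf_k c_k>0$. Appendix D contains the proofs of all three propositions.

## 6 Conclusion

Isotropic Gaussian backward kernels make the online ELBO arbitrarily tight for broad classes of nonlinear models. The number of steps required per observation depends on neither the dimension nor the horizon. It is essential that the mean of each kernel combine the next state with the past observations.

These results concern the optimum of the objective. We have not proved that stochastic gradient methods reach it, and we do not bound the network width needed to represent the optimal means. Both questions remain open, as does the case of state-dependent noise.

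## A Proof of Proposition 4.1 and a comparison lemma

We use the inequalities of Talagrand (1996) and Gross (1975). For $\gamma=\mathcal N(\mu,vI)$ and any probability density $\nu$,

$$v^{-1}W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le v\int|\nabla\log(\nu/\gamma)|^2\,d\nu .\tag{7}$$

The first inequality holds more generally when $-\nabla^2\log\gamma\succeq I/v$ (Otto and Villani, 2000). We write $\mathrm{Ent}$ for differential entropy.

Let $V$ be a locally Lipschitz function on $(\mathbb R^d)^{n+1}$ whose gradient grows at most linearly. Suppose that the partial integrals $\int e^{-V}dz_{0:t-1}$, $0\le t\le n$, are bounded. Suppose also that $\pi\propto e^{-V}$ is a probability density with finite second moments. These conditions hold for the negative log joint densities in Theorems 4.4 and 4.5.

Let $Z\sim\pi$, let $\mathcal G_t=\sigma(Z_{t:n})$, and put $H(z_n)=\log\int e^{-V}dz_{0:n-1}$.

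### A.1 Dynamic programming

Set $\Psi_0=-V$ and

$$\Psi_{t+1}(z_{t+1:n})=e_\Delta+\sup_\mu\ \mathbb E_{X\sim\mathcal N(\mu,\Delta I_d)}\big[\Psi_t(X,z_{t+1:n})\big].$$

By Jensen's inequality and induction, $\Psi_t\le\log\int e^{-V}dz_{0:t-1}$. Taking $\mu=0$ at every step gives a quadratic lower bound on $\Psi_t$. The expectation is therefore continuous in $\mu$, and the supremum may be taken over a countable set. Hence $\Psi_t$ is measurable and measurable near-maximizers exist.

Call a random vector $\tilde Z$ *admissible* if there are decreasing $\sigma$-fields $\mathcal F_t$ with two properties:

- $\tilde Z_{t:n}$ is $\mathcal F_t$-measurable;
- for $t<n$, the law of $\tilde Z_t$ given $\mathcal F_{t+1}$ is Gaussian with covariance $\Delta I_d$.

Conditioning on $\mathcal F_{t+1}$ gives $\mathbb E\Psi_t(\tilde Z_{t:n})+e_\Delta\le\mathbb E\Psi_{t+1}(\tilde Z_{t+1:n})$. Iterating,

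$$\mathbb E\Psi_n(\tilde Z_n)\ge-\mathbb EV(\tilde Z)+ne_\Delta .\tag{8}$$

This subsection applies equally to any continuous $V'\ge V$ of at most quadratic growth.

*Proof of Proposition 4.1.* Take $V=-\log p(\cdot,y_{0:T})$. Terms that do not involve $x_t$ can be taken outside the supremum, so by induction

$$\Psi_t(x_{t:n})=h_t(x_t)+\sum_{s>t}\log\big(m(x_{s-1},x_s)g_s(x_s)\big).$$

A near-maximizer for the draw of $x_t$ can thus be chosen from $x_{t+1}$ and the observations that determine $h_t$.

Applying (8) conditionally on $x_n$ gives

$$\mathcal L_T\le\mathbb E_{q_n}[h_n-\log q_n]\le\log\int e^{h_n}.$$

Choosing the mean for $x_t$ within $2^{-t-1}\epsilon$ of the supremum makes the first inequality tight up to $\epsilon$. The second is an equality for $q_n=q_n^\star$. ∎

### A.2 Following a posterior trajectory

For $t<n$, let $b_t$ be the conditional density of $Z_t$ given $\mathcal G_{t+1}$, and let $S_t=\nabla\log b_t(Z_t)$. Since $e^{-V}$ and its weak gradient are integrable, we may differentiate its marginals under the integral sign. This gives

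$$S_t=-\mathbb E[\nabla_{z_t}V(Z)\mid\mathcal G_t],\qquad\mathbb E[S_t\mid\mathcal G_{t+1}]=0 .\tag{9}$$

Define

$$\mu_t=\mathbb E[Z_t\mid\mathcal G_{t+1}],\qquad\rho_t=S_t+\frac{Z_t-\mu_t}\Delta,\qquad\delta_t=\Delta\,\mathbb E|\rho_t|^2,\qquad\delta=\sum_{t<n}\delta_t .$$

Thus $\delta$ measures, under the *posterior*, how far the backward kernels are from Gaussians with covariance $\Delta I_d$.

**Lemma A.1.** *Suppose that, for some $\Lambda\ge1$, some function $R\ge0$, almost every $z$ and every $\xi$,*

$$V(z+\xi)\le V(z)+\nabla V(z)\cdot\xi+\frac\Lambda{2\Delta}|\xi|^2+R(z).\tag{10}$$

*Put $\mathcal D=\Lambda\delta/2+\mathbb ER(Z)$. Then there is an admissible $\tilde Z$ with $\tilde Z_n=Z_n$ such that*

$$\mathbb E|\tilde Z-Z|^2\le\Delta\delta,\qquad-\mathbb EV(\tilde Z)+ne_\Delta\ge\mathbb EH(Z_n)-\mathcal D .\tag{11}$$

*Consequently, with $q^\star\propto e^{\Psi_n}$ and $\pi_n$ the law of $Z_n$,*

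$$\log\int e^H-\log\int e^{\Psi_n}+\mathrm{KL}(\pi_n\|q^\star)\le\mathcal D .\tag{12}$$

*Proof.* For $t<n$, let $\gamma_t=\mathcal N(\mu_t,\Delta I_d)$. Let $\tilde Z_t$ be the image of $Z_t$ under the optimal quadratic transport map from $b_t$ to $\gamma_t$. Optimal plans can be selected measurably in their marginals (Villani, 2009, Corollary 5.22), so $\tilde Z_t$ may be taken $\mathcal G_t$-measurable. Set $\tilde Z_n=Z_n$. Then $\tilde Z$ is admissible for $(\mathcal G_t)$.

Put $\xi_t=\tilde Z_t-Z_t$, $w_t^2=\mathbb E|\xi_t|^2/\Delta$ and $k_t=\mathbb E\,\mathrm{KL}(b_t\|\gamma_t)$. Since $\rho_t=\nabla\log(b_t/\gamma_t)(Z_t)$, the inequalities (7) give

$$w_t^2\le2k_t\le\delta_t .\tag{13}$$

This proves the first part of (11).

By the chain rule for entropy, $\mathbb EH(Z_n)=-\mathbb EV(Z)+\sum_{t<n}\mathbb E\,\mathrm{Ent}(b_t)$. Writing out $k_t$ and using $\mathbb E|\tilde Z_t-\mu_t|^2=d\Delta$, we find

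$$\mathbb E\,\mathrm{Ent}(b_t)-e_\Delta=-k_t+\frac{\mathbb E|Z_t-\mu_t|^2-\mathbb E|\tilde Z_t-\mu_t|^2}{2\Delta}=-k_t-\frac{\mathbb E[(Z_t-\mu_t)\cdot\xi_t]}\Delta-\frac{w_t^2}2 .$$

Since $\xi_t$ is $\mathcal G_t$-measurable, (9) and (10) give

$$\mathbb EV(\tilde Z)-\mathbb EV(Z)\le\sum_{t<n}\Big(-\mathbb E[S_t\cdot\xi_t]+\frac\Lambda2w_t^2\Big)+\mathbb ER(Z).$$

Adding these relations, the two linear terms combine into $\rho_t$:

$$\mathbb EH(Z_n)+\mathbb EV(\tilde Z)-ne_\Delta\le\sum_{t<n}\Big(-\mathbb E[\rho_t\cdot\xi_t]-k_t+\frac{\Lambda-1}2w_t^2\Big)+\mathbb ER(Z).$$

We have $|\mathbb E[\rho_t\cdot\xi_t]|\le(\delta_t+w_t^2)/2$. By (13), the $t$-th summand is therefore at most $\Lambda\delta_t/2$. This proves (11).

Finally, the left side of (12) equals $\mathbb E[H(Z_n)-\Psi_n(Z_n)]$. By (8) and (11), this is at most $\mathcal D$. ∎

To check (10) we use the following bound. If $r$ is $\kappa$-Lipschitz and differentiable at $x$, and $\kappa^2\Delta\le1$, then

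$$\tfrac12r(x+\xi)^2-\tfrac12r(x)^2-r(x)\nabla r(x)\cdot\xi\le\tfrac12\kappa^2|\xi|^2+2\kappa|r(x)||\xi|\le\frac{|\xi|^2}\Delta+2\kappa^2\Delta\,r(x)^2 .\tag{14}$$

## B Proof of Theorem 4.4

Fix $y_{0:T}$. All expectations in this section are under $\pi_{0:n}$. Regard $\varepsilon_t=(x_t-x_{t-1}-\Delta f(x_{t-1}))/\sqrt\Delta$ as a function of the path, and write $r_k=r(x_{kK},y_k)$. Up to an additive constant,

$$V=\tfrac12|x_0|^2+\tfrac12\sum_{t=1}^n|\varepsilon_t|^2+\tfrac12\sum_{k=0}^Tr_k^2 .$$

Put $\mathcal B=dT+\mathcal E_T$ and $\Gamma=(1+L)^2+\kappa^2$. Recall that $\Delta L\le1/2$ and $\kappa^2\Delta\le1$.

**Step 1: energy bounds.** Let $\mathcal K$ be the Kullback–Leibler divergence of $\pi_{0:n}$ from the prior law of $X_{0:n}$. Bayes' formula gives $\mathcal K+\frac12\sum_k\mathbb Er_k^2=\mathcal E_T$.

The bijection $x_{0:n}\mapsto(x_0,\varepsilon_{1:n})$ sends the prior to a standard Gaussian law. Let $\bar\varepsilon_{t+1}=\mathbb E[\varepsilon_{t+1}\mid X_{0:t}]$. By (7) and the chain rule for relative entropy,

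$$\mathbb E|X_0|^2\le2d+4\mathcal K,\qquad\sum_t\mathbb E|\varepsilon_t|^2\le2nd+4\mathcal K,\qquad\sum_t\mathbb E|\bar\varepsilon_t|^2\le2\mathcal K .$$

For $0\le k<T$, let $I_k=\{kK,\dots,(k+1)K-1\}$ and

$$\alpha_k=\sum_{t\in I_k}\big(\Delta\,\mathbb E|\varepsilon_{t+1}|^2+\mathbb E|\bar\varepsilon_{t+1}|^2\big).$$

We have shown that

$$\mathbb E|X_0|^2\le4\mathcal B,\qquad\sum_k\alpha_k\le6\mathcal B,\qquad\sum_k\mathbb Er_k^2\le2\mathcal B .\tag{15}$$

Let $B_t$ be matrices that depend on $X_t$ and have operator norm at most $\ell$. Split $\varepsilon_{t+1}$ into a martingale difference and $\bar\varepsilon_{t+1}$. Use orthogonality for the first part, and Cauchy–Schwarz with $K\Delta=1$ for the second. This gives

$$\mathbb E\Big|\sum_{t\in I_k}\sqrt\Delta\,B_t\varepsilon_{t+1}\Big|^2\le2\ell^2\alpha_k .\tag{16}$$

**Step 2: condition (10).** When the path moves by $\xi$, the vector $\varepsilon_{t+1}$ changes by

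$$\Delta^{-1/2}(\xi_{t+1}-\xi_t)-\sqrt\Delta\,\big(f(x_t+\xi_t)-f(x_t)\big).$$

The first-order Taylor remainder of $\frac12|\varepsilon_{t+1}|^2$ is therefore at most

$$\frac{(|\xi_{t+1}|+\frac32|\xi_t|)^2}{2\Delta}+2L\sqrt\Delta\,|\varepsilon_{t+1}||\xi_t| .$$

The first terms sum to at most $\frac{25}4|\xi|^2/(2\Delta)$. The second term is at most $|\xi_t|^2/(2\Delta)+2L^2\Delta^2|\varepsilon_{t+1}|^2$. Adding (14) and the remainder $\frac12|\xi_0|^2$, we obtain (10) with

$$\Lambda=11,\qquad R=2L^2\Delta^2\sum_t|\varepsilon_t|^2+2\kappa^2\Delta\sum_kr_k^2 .$$

By (15), $\mathbb ER\le12\,\Gamma\Delta\mathcal B$.

**Step 3: the score recursion.** Set

$$\zeta_0^-=-X_0,\qquad\zeta_t^-=-\Delta^{-1/2}\,\mathbb E[\varepsilon_t\mid\mathcal G_t]\quad(t\ge1),\qquad\zeta_t=\zeta_t^-+\nabla\log g_t(X_t).$$

By the Markov property, $\zeta_t$ is a function of $X_t$. Also $\zeta_t=\zeta_t^-$ unless $K$ divides $t$.

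Let $A_t=\sqrt\Delta\,\nabla f(X_t)^{\top}\varepsilon_{t+1}$. The first identity in (9) reads $S_t=\zeta_t+A_t+\varepsilon_{t+1}/\sqrt\Delta$. The second then gives

$$\zeta_{t+1}^-=\mathbb E[\zeta_t+A_t\mid\mathcal G_{t+1}].\tag{17}$$

Put $D_t=\zeta_t+A_t-\zeta_{t+1}^-$. We have $S_t+X_t/\Delta=\zeta_t+A_t-f(X_t)+X_{t+1}/\Delta$. Subtracting conditional means,

$$\rho_t=D_t-\big(f(X_t)-\mathbb E[f(X_t)\mid\mathcal G_{t+1}]\big).$$

For a fixed $x_{t+1}$, two values $x,x'$ of $X_t$ and the corresponding noises $\varepsilon,\varepsilon'$ satisfy $\sqrt\Delta|\varepsilon-\varepsilon'|\ge|x-x'|/2$. Express the conditional variance of $f(X_t)$ through two conditionally independent copies. We obtain

$$\mathbb E|\rho_t|^2\le2\,\mathbb E|D_t|^2+8L^2\Delta\,\mathbb E|\varepsilon_{t+1}|^2 .\tag{18}$$

**Step 4: size of the scores.** Let $u=(k+1)K$. For $kK<s\le u$, iterating (17) gives

$$\zeta_u^-=\mathbb E\Big[-\Delta^{-1/2}\varepsilon_s+\sum_{t=s}^{u-1}A_t\ \Big|\ \mathcal G_u\Big].$$

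Averaging over these $K$ values of $s$ yields

$$\zeta_u^-=\mathbb E\Big[\sum_{t\in I_k}\sqrt\Delta\,\big(-I_d+\Delta(t-kK)\nabla f(X_t)^{\top}\big)\varepsilon_{t+1}\ \Big|\ \mathcal G_u\Big].$$

By (16), $\mathbb E|\zeta_u^-|^2\le2(1+L)^2\alpha_k$.

Put $\beta_k=\mathbb E|\zeta_{kK}|^2$. Since $|\nabla\log g_{kK}|\le\kappa|r_k|$, the bounds (15) give

$$\sum_{k<T}\beta_k\le\big(8+24(1+L)^2+4\kappa^2\big)\mathcal B\le32\,\Gamma\mathcal B .\tag{19}$$

For $t\in I_k$, (17) also gives $\zeta_t=\mathbb E[\zeta_{kK}+\sum_{s=kK}^{t-1}A_s\mid\mathcal G_t]$. Using (16) again,

$$\mathbb E|\zeta_t|^2\le2\beta_k+4L^2\alpha_k .\tag{20}$$

**Step 5: telescoping.** By (17),

$$\mathbb E|D_t|^2=\mathbb E|\zeta_t|^2-\mathbb E|\zeta_{t+1}^-|^2+2\,\mathbb E[\zeta_t\cdot A_t]+\mathbb E|A_t|^2 .$$

In the cross term we condition on the *past*. Since $\zeta_t$ is a function of $X_t$, this replaces $\varepsilon_{t+1}$ by $\bar\varepsilon_{t+1}$. Hence

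$$2\,\mathbb E[\zeta_t\cdot A_t]\le\Delta\,\mathbb E|\zeta_t|^2+L^2\,\mathbb E|\bar\varepsilon_{t+1}|^2 .$$

Also $\mathbb E|A_t|^2\le L^2\Delta\,\mathbb E|\varepsilon_{t+1}|^2$. Summing over $I_k$ and using (20),

$$\sum_{t\in I_k}\mathbb E|D_t|^2\le3\beta_k+5L^2\alpha_k .$$

Together with (15), (18) and (19), this gives

$$\delta\le\Delta\sum_{k<T}(6\beta_k+18L^2\alpha_k)\le300\,\Gamma\Delta\mathcal B .\tag{21}$$

Thus $\mathcal D\le(1650+12)\Gamma\Delta\mathcal B$, and (12) proves (4). ∎

## C Proofs of Theorem 4.5 and the corollaries

*Proof of Theorem 4.5.* Write $x_k=z_{kK}$. Up to a constant, the negative log density of the enlarged model is

$$V(z)=\frac1{2\Delta}\sum_{t<n}|z_{t+1}-z_t|^2-\frac12\sum_{k<T}|x_{k+1}-x_k|^2+\frac12\sum_{k\le T}r_k^2 .$$

The first sum has Taylor remainder at most $4|\xi|^2/(2\Delta)$, and the second is concave. Each $x_k$ appears in at most two terms of the third. By (14), condition (10) holds with $\Lambda=8$ and $R=2\kappa^2\Delta\sum_kr_k^2$.

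For $kK\le t<(k+1)K$, put $M_t=S_t+(Z_t-Z_{t+1})/\Delta$. Then $\rho_t=M_t-\mathbb E[M_t\mid\mathcal G_{t+1}]$. If $t>kK$, the identities (9) give

$$M_t=\Delta^{-1}\,\mathbb E[Z_{t-1}-Z_t\mid\mathcal G_t]=\mathbb E[M_{t-1}\mid\mathcal G_t].$$

On each block, the $\rho_t$ are therefore the increments of a backward martingale.

Let $b_{k|k+1}$ be the backward kernel of the original model. Given $\mathcal G_{(k+1)K}$, the density of the block is the product of this kernel and the bridge density. Differentiating in $x_k$ gives

$$M_{kK}=\nabla_{x_k}\log b_{k|k+1}(X_{k+1},X_k)+X_k-X_{k+1}.$$

By orthogonality of martingale increments,

$$\sum_{t=kK}^{(k+1)K-1}\mathbb E|\rho_t|^2\le2\,\mathbb E|\nabla_{x_k}\log b_{k|k+1}|^2+2\,\mathbb E\big|X_k-\mathbb E[X_k\mid X_{k+1}]\big|^2 .$$

Applying (9) to the original model and using Jensen's inequality, $\mathbb E|\nabla_{x_k}\log b_{k|k+1}|^2\le2\kappa^2\,\mathbb E[r_k^2+r_{k+1}^2]$. Hence

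$$\delta\le\Delta\Big(8\kappa^2\sum_k\mathbb Er_k^2+2\sum_k\mathbb E\big|X_k-\mathbb E[X_k\mid X_{k+1}]\big|^2\Big),$$

and $\mathcal D=4\delta+\mathbb ER$ is at most the stated bound.

Finally, for $kK\le t<(k+1)K$, the factors of the joint density that involve $z_{0:t}$ otherwise involve only $z_{t+1}$, $x_{k+1}$ and $y_{0:k}$. The near-maximizers of Section A.1 thus have the required form. As in Proposition 4.1, $\mathcal L_T^{(K)}=\log\int e^{\Psi_n}$, and (12) concludes. ∎

*Proof of Corollary 4.7.* Expectations now include the data, so the posterior path $X$ has the prior law.

(i) Let $X'$ be an independent prior path. By Jensen's inequality,

$$\mathbb E\mathcal E_T\le\tfrac12\sum_k\mathbb E\,r(X'_{kK},Y_k)^2\le\sum_k\Big(\mathbb E\,r(X_{kK},Y_k)^2+\kappa^2\,\mathbb E|X'_{kK}-X_{kK}|^2\Big)\le CdT .$$

Theorem 4.4 gives (i). By (11) and (21), the process $\tilde X$ of Lemma A.1 also satisfies

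$$K\,\mathbb E|\tilde X-X|^2\le CdT/K .\tag{22}$$

(ii) Call $t$ a *cut* if $0<t<n$ and $K^3$ divides $t$. Define $V'\ge V$ by replacing $\frac12|\varepsilon_{t+1}|^2$ at every cut by the larger quantity

$$K\big(|x_{t+1}|^2+5|x_t|^2+2|f(0)|^2\big).$$

Then $V'$ is a sum of separate functions of the blocks between cuts. Near-maximizers of its dynamic program depend only on the next state, the position in the block, whether the block is the first one, and the observations since the last cut. Use these near-maximizers, with tolerance $d/K^2$ per step. Optimize a terminal law $\mathcal N(\mu,\Delta I_d)$ in the same way.

Let $\hat X$ be $\tilde X$ with its last component replaced by an independent $\mathcal N(0,\Delta I_d)$ vector. It is still admissible. Since $V\le V'$, inequality (8) for $V'$ shows that the encoder satisfies

$$\mathbb E\mathcal L_T\ge-\mathbb EV'(\hat X)+(n+1)e_\Delta-2dT/K .$$

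The posterior mean of $H(X_n)$ is $\log p(y_{0:T})-\mathrm{Ent}(\pi_n)$. Therefore (11) gives

$$\mathbb E[\log p(Y_{0:T})-\mathcal L_T]\le CdT/K+\mathbb E[V'(\hat X)-V(\tilde X)]+\mathbb E\,\mathrm{Ent}(\pi_n)-e_\Delta .$$

The entropy difference is at most $\frac d2\log(C_0K)$, because Gaussians maximize entropy for a given second moment.

The nonconstant terms of $V$ are nonnegative. Hence $V'(\hat X)-V(\tilde X)$ is at most the sum of the cut terms, the last transition term and the last emission term, all evaluated at $\hat X$. There are at most $T/K^2$ cuts. By Assumption 4.6, this sum has expectation at most

$$CKd\,(T/K^2+1)+CK\,\mathbb E|\tilde X-X|^2 .$$

Now (22) proves (ii).

(iii) Partition the box along a grid of mesh $K^2$. At most $2\nu d/K^2$ sites have a neighbor in another cell. For each such site $i$ and each step that is not a cut, further replace $\frac12\varepsilon_{t+1,i}^2$ by the upper bound

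$$K(x_{t+1,i}-x_{t,i})^2+2\Delta\Big(C_0+L^2\sum_{|j-i|\le1}x_{t,j}^2\Big).$$

Now $V'$ is a sum of separate functions of the space–time cells. Since the kernels have diagonal covariance, the dynamic program splits over these cells.

Each new term has expectation at most $C$ when evaluated at $X$. At $\hat X$, their total expectation is thus at most $Cnd/K^2+CK\,\mathbb E|\tilde X-X|^2+CKd$. We conclude as in (ii). ∎

*Proof of Corollary 4.8.* We use an affinity argument in the manner of Barron and Cover (1991). By the definition of $D_T$,

$$\mathbb E\sum_{\theta\in\Theta}e^{D_T(\theta)/2}\sqrt{p_\theta(Y_{0:T})/p_{\theta^*}(Y_{0:T})}\le|\Theta| .$$

Let $G$ be the gap at $\theta^*$. Keeping only the term $\hat\theta$ and using (5), we get $\mathbb E\exp\{(D_T(\hat\theta)-G)/2\}\le|\Theta|$. Jensen's inequality gives $\mathbb ED_T(\hat\theta)\le2\log|\Theta|+\mathbb EG$, and Corollary 4.7(i) bounds $\mathbb EG$. ∎

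## D Proofs of the lower bounds

*Proof of Proposition 5.1.* Take $f=0$, $j=\lfloor d/K\rfloor$ and

$$r(x,y)^2=d+2\sqrt K\sum_{i\le j}|x_i-y_i| .$$

Thus $j$ coordinates are observed with Laplace noise of scale $\sqrt\Delta$, and $|\nabla r|\le\sqrt{Kj/d}\le1$.

Let all observations be zero. With prior probability at least $(c\sqrt\Delta)^{j(T+1)}$, the observed coordinates lie in $[-\sqrt\Delta,\sqrt\Delta]$ at all observation times. Hence $\mathcal E_T\le C(T+1)(d+j\log K)\le C'dT$.

The posterior factorizes over coordinates. Fix $i\le j$ and $k<T$, and put $u=\sqrt K\,X_{kK,i}$ and $u'=\sqrt K\,X_{kK+1,i}$. The backward density of $u$ given $u'$ is proportional to

$$\exp\big(-\tfrac12(u-u')^2-|u|-\omega(u)\big),$$

where $e^{-\omega}$ is the rescaled predictive density. Before rescaling, that density is the convolution of an even log-concave law with $\mathcal N(0,1)$. We may therefore take $\omega$ even, with $\omega(0)=0$ and $0\le\omega''\le1$.

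For $|u'|\le16$, all such densities lie in a compact subset of $L^1$ whose members have a kink at zero. None of these members is Gaussian, and an $L^1$ limit of Gaussian densities is Gaussian. By Pinsker's inequality, every Gaussian has divergence at least a universal $c_1>0$ from each member.

The divergence from a product law dominates the sum of the marginal divergences. The chain rule then gives

$$\mathrm{KL}(q_{0:n}\|\pi_{0:n})\ge c_1\sum_{i\le j,\,k<T}\mathbb P_q(|u'_{k,i}|\le16).\tag{23}$$

It remains to control these probabilities. Let $\Xi=\sum_{i\le j,\,k<T}\big(|u_{k,i}|+\frac12(u'_{k,i}-u_{k,i})^2\big)$. The variables in $\Xi$, together with the $u_{T,i}$, number at most $3jT$. Their posterior density is proportional to $e^{-\Xi-\Xi'}$, where $\Xi'$ is a nonnegative quadratic form plus $\sum_i|u_{T,i}|$.

Doubling all variables at least doubles $\Xi$ and does not decrease $\Xi'$. A change of variables thus gives $\mathbb E_\pi e^{\Xi/2}\le2^{3jT}$. If the gap is at most $jT$, the entropy inequality yields $\mathbb E_q\Xi\le7jT$.

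Since $|u'|\le|u|+\frac12(u'-u)^2+\frac12$, Markov's inequality shows that the sum in (23) is then at least $jT/2$. In all cases the gap is at least $\min(1,c_1/2)\,jT$, and $j\ge d/(2K)$. ∎

*Proof of Proposition 5.2.* Write $\alpha=\sqrt{1-\Delta}$, and let $P$ be the transition kernel, which is reversible for $\mathcal N(0,1)$. Let $w_t$ be the density of $\pi_t$ relative to this law, and put $s_t=(\log w_t)'$. All $O(\cdot)$ terms below are uniform in $t$, in large $K$, in the data and in $x'\in J=[0,2]$.

*Step 1: the exact kernels.* By reversibility,

$$w_t(x)\propto\mathbb E\prod_{k:\,kK\le t}g(\alpha^{t-kK}x+N_k,\,y_k),$$

where $(N_k)$ is a Gaussian vector whose law does not depend on $x$. As $\alpha^K\le e^{-1/2}$, the logarithm of the product has uniformly bounded first and second derivatives in $x$. Hence $s_t$ and $s_t'$ are uniformly bounded.

For $kK\le t<t'\le(k+1)K$, the posterior law of $X_t$ given $X_{t'}=x'$ is proportional to

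$$w_t(x)\,P^{t'-t}(x',dx).\tag{24}$$

Fix $\tau\in(0,1/4]$ and let $\mathcal T_k=\{t:0\le t-kK<\tau K\}$. For $t\in\mathcal T_k$ and $l=t-kK$, we have $w_t=P^lw_{kK}$. So $s_t(x')$ is $\alpha^l$ times the mean of $s_{kK}$ under $P^l(x',\cdot)$ tilted by $w_{kK}$. Since $P^l$ has variance at most $\tau$, it follows that $s_t(x')=s_{kK}(x')+O(\sqrt\tau)$.

The log-density of $b_{t|t+1}(x',\cdot)$ has second derivative $-K+O(1)$, so its variance is $\Delta+O(\Delta^2)$. By integration by parts, its mean is

$$\alpha x'+\Delta\big(s_{kK}(x')+O(\sqrt\tau+\sqrt\Delta)\big).$$

*Step 2: conjugate kernels must fail somewhere.* Write $q_{t|t+1}(x',\cdot)=\mathcal N(\mu,v)$. For $t\in\mathcal T_k$, let $B_t$ be the set of $x'\in J$ at which its divergence from $b_{t|t+1}(x',\cdot)$ exceeds $\tau\Delta$.

For $x'\in J\setminus B_t$ and large $K$, the transport inequality (7) bounds the Wasserstein distance between the two kernels by $2\sqrt\tau\Delta$. This distance dominates the differences of their means and of their standard deviations. Thus $v=\Delta(1+O(\sqrt\Delta))$ and

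$$\frac{\mu-\alpha x'}v=s_{kK}(x')+O(\sqrt\tau+\sqrt\Delta).\tag{25}$$

Now fix $y_{0:k-1}$ and compare $y_k=1$ with $y_k=-1$. By (1), each of $\mu/v$ and $1/v$ is a function of the data plus a function of $x'$. The two left sides of (25) therefore differ by an *affine* function of $x'$. The two functions $s_{kK}$ differ by

$$\varphi(x')=\frac{4\cos x'}{4-\sin^2x'} .$$

There is $\epsilon_0>0$ such that no affine function is within $\epsilon_0$ of $\varphi$ on a subset of $J$ of length greater than one. Otherwise, the approximating affine functions would have bounded coefficients, and a limit of them would equal $\varphi$ on a set of positive length. This is impossible because $\varphi$ is analytic and not affine.

Choose $\tau$ and $K_0$ so that the error in (25) is below $\epsilon_0/2$. The two sets $B_t$ then have total length at least one. Consequently,$$\Delta\sum_{t\in\mathcal T_k}|B_t|\ge\tau/2\tag{26}$$

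for at least one value of $y_k$. As $g\ge1/4$, the event (26) has probability at least $1/4$.

*Step 3: the variational chain pays for this.* Let $G_k(x)$ be the divergence between the variational and the exact backward paths on the $k$-th block, both started at $X_{(k+1)K}=x$. Put

$$U_k=\Delta\sum_{t\in\mathcal T_k}\mathbf 1\{X_{t+1}\in B_t\}\in[0,1].$$

Suppose that $|x|\le R$, and that $K_0\ge4$. For $t\in\mathcal T_k$, step $t+1$ precedes step $(k+1)K$ by at least $K/2$. By (24), the exact density of $X_{t+1}$ is therefore bounded below on $J$ by a positive constant depending only on $R$.

On the event (26), the exact mean of $U_k$ is thus at least some $c_1(R)>0$. The chain rule and Pinsker's inequality give

$$G_k(x)\ge\tau\,\mathbb E_q[U_k\mid X_{(k+1)K}=x]\ge\tau\Big(c_1(R)-\sqrt{G_k(x)/2}\Big).$$

Hence $G_k(x)\ge c_2(R)>0$ on that event.

We may assume that the expected gap is at most $T$. The density of the posterior relative to the prior is at most $3^{T+1}$, so the expected divergence of $q_{0:n}$ from the prior is $O(T)$. The prior covariance of $(X_{kK})_{k\le T}$ has operator norm less than $5$. By (7), $\sum_k\mathbb E\,\mathbb E_qX_{kK}^2=O(T)$.

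Choose a universal $R$ such that $\sum_k\mathbb E\,\mathbb P_q(|X_{(k+1)K}|>R)\le T/8$. Summing over the blocks, the expected gap is at least $c_2(R)(T/4-T/8)$. ∎

*Proof of Proposition 5.3.* Fix the data, and let $w_i$ be the $i$-th importance ratio divided by $p(y_{k+1}\mid y_{0:k})$. Jensen's inequality and subadditivity of the square root give

$$\mathbb E\log\frac1M\sum_iw_i\le2\log\mathbb E\sqrt{\frac1M\sum_iw_i}\le\log M+2\log\mathbb E\sqrt{w_1}.$$

For every proposal, $\mathbb E[w_1\mid\xi^1]\le\pi_{k|k+1}(\xi^1)/\pi_k(\xi^1)$. Hence $\mathbb E\sqrt{w_1}\le\int\sqrt{\pi_k\,\pi_{k|k+1}}$. This integral is a product over the $d$ coordinates. Taking logarithms and averaging over the data proves the claim. ∎
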